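# How many convolutional filters can be learnt efficiently? A staircase of sample complexities for overcomplete ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional layer applies many filters at every position of its input, so it has far more features than input dimensions. We ask how much data is needed to learn such a layer efficiently. Our setting is convolutional independent component analysis (ICA), where $K=d^\alpha$ random filters of length $d$ are driven by independent non-Gaussian sources. Let $k^*$ be the smallest order above $2+2\alpha$ at which the sources have a non-zero cumulant. We prove that all filters can be recovered in polynomial time from $K^{k^*}d^{k^*/2-1+\varepsilon}$ samples. Outside a discrete set of values of $\alpha$, we prove a matching lower bound for low-degree polynomials. The sample exponent thus jumps as filters are added. The jumps come from a barrier that persists without sampling noise: given the exact shift-invariant moments up to order $J$, the threshold lies at $K=d^{J/2-1}$. For $J=3$, this establishes the conjectured $\sqrt d$ barrier of heterogeneous multi-reference alignment in the low-degree model.

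## 1 Introduction

Edge-like filters can be learnt without labels, by modelling images as superpositions of features with independent, non-Gaussian amplitudes [1, 2]. When the features are the translates of $K$ filters, this model is known as convolutional ICA [3]. It is a generative counterpart of a convolutional layer, and like such a layer it is overcomplete: $Kd$ features share $d$ input dimensions. A learner therefore faces two sources of error. One is the sampling noise in the higher-order statistics of the inputs. The other is the interference between the features themselves.

Sampling noise has mostly been studied without overcompleteness. For ordinary ICA with non-zero kurtosis, Auddy and Yuan [4] located the computational threshold at $n\asymp d^2$ samples. For a single filter with sparse sources, gradient methods provably succeed with about $d^5$ [5] or $d^{4.5}$ [6] samples. Overcomplete ICA can be solved from higher cumulants with polynomially many samples [7, 8], but these guarantees come without matching lower bounds.

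Interference has been studied through tensor decomposition. Sum-of-squares algorithms decompose random third-order tensors up to rank about $d^{3/2}$ [9, 10]. Wein [11] showed that low-degree polynomials fail above rank $d^{k/2}$ at order $k$, for independent components of which one is slightly larger than the others. In a convolutional model the components are translates of each other, so that result does not apply.

The same difficulty arises in heterogeneous multi-reference alignment, where one recovers $K$ signals from their averaged mean, power spectrum and bispectrum. Boumal et al. [12] conjectured from experiments that about $\sqrt d$ signals can be resolved, although counting parameters allows about $d/6$ [13]. The algorithmic half of this prediction was proved in [14]. To our knowledge the lower bound has remained open, as has the sample complexity of learning many filters.

Here we treat both sources of error together, at every polynomial degree of overcompleteness. We obtain three results.

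- Given exact moments up to order $J$, we show that $d^{J/2-1-\varepsilon}$ filters can be recovered efficiently, while low-degree polynomials fail for $d^{J/2-1+\varepsilon}$ filters (Section 3.1).
- Given samples, we find matching upper and low-degree lower bounds on the sample exponent, which is a discontinuous function of $\alpha$ (Section 3.2).
- We show that exhaustive search needs polynomially fewer samples once $K^{k^*}\ge d$, so the threshold there is not a statistical one (Section 3.2).

The chief obstacle is the lower bound. The cumulant method of Schramm and Wein [15] draws its strength from additive noise. Here the low-order statistics are known almost exactly, and each filter is hidden only by the other filters. We combine the two kinds of randomness through a partial Legendre transform.

## 2 Setup

### 2.1 The convolutional ICA model

Fix $\alpha>0$ and let $K=\lceil d^\alpha\rceil$. The filters are $a_f=g_f/\sqrt d$, where $g_1,\dots,g_K$ are independent $\mathcal N(0,I_d)$ vectors. Let $S$ be the cyclic shift on $\mathbb R^d$. The $m=Kd$ *features* are $a_l=S^ta_f$, indexed by $l=(f,t)$ with $t\in\mathbb Z_d$. We observe

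$$x^\mu=\frac1{\sqrt K}\sum_{l=1}^m\nu^\mu_l\,a_l+z^\mu,\qquad \mu=1,\dots,n,\tag{1}$$

where the sources $\nu^\mu_l$ and the noise vectors $z^\mu\sim\mathcal N(0,I_d)$ are independent of each other and of the filters.

**Assumption 1.** The sources share a fixed, known law. It is centred, has unit variance and sub-Gaussian tails, and is not Gaussian.

The cumulants $\kappa_j$ of this law satisfy $|\kappa_j|\le(Cj)^j$. By Marcinkiewicz's theorem, infinitely many of them are non-zero. Define

$$O_j(u)=\sum_{t\in\mathbb Z_d}(S^tu)^{\otimes j},\qquad T_j=\sum_{f}O_j(a_f)=\sum_la_l^{\otimes j}.$$

Given the filters, the cumulant tensors of an input are

$$C_2=I+T_2/K,\qquad C_j=\kappa_jK^{-j/2}\,T_j\quad(j\ge3).\tag{2}$$

In the Fourier basis and up to scaling, $T_2$, $T_3$ and $T_4$ are the summed power spectra, bispectra and trispectra of the filters.

### 2.2 Recovery and low-degree hardness

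An algorithm *recovers the filters* if, with probability $1-o(1)$, it outputs a set of vectors that is within Hausdorff distance $o(1)$ of $\{a_l\}$, up to signs.

For negative results we use low-degree polynomials, a standard proxy for efficient algorithms [11, 15, 16]. Since the features can be relabelled, we ask for estimates of their tensor powers. Define

$$\mathrm{Corr}_D(q)=\sup_F\frac{\mathbb E\,\langle F,\;a_1^{\otimes q}-\mathbb E\,a_1^{\otimes q}\rangle}{(\mathbb E\|F\|^2)^{1/2}},$$

where $F$ ranges over order-$q$ tensors whose entries are polynomials of degree at most $D$ in the observations.

**Definition.** Recovery is *low-degree hard* if there is $c>0$ such that $\mathrm{Corr}_D(q)=o(d^{-q/4})$ for $D=\lfloor d^c\rfloor$ and every fixed $q\ge1$.

For even $q$, a constant $F$ of unit norm already achieves $\mathbb E\langle F,a_1^{\otimes q}\rangle=\|\mathbb E\,a_1^{\otimes q}\|\asymp d^{-q/4}$. Hardness means that polynomials improve on this value by a factor of only $1+o(1)$.

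Even very weak recovery does much better. Suppose that, with probability $1/2$, a unit vector $w$ computed from the data has overlap at least $d^{-1/4+\varepsilon}$ with *some* feature. By symmetry among the features,

$$\mathbb E\langle w^{\otimes q},a_1^{\otimes q}\rangle=\frac1m\sum_l\mathbb E(w\cdot a_l)^q\ge\frac{d^{\varepsilon q}}{2m}\,d^{-q/4}.$$

For large even $q$, this exceeds $d^{-q/4}$ by a power of $d$.

## 3 Theoretical results

### 3.1 Exact moments: the limit set by interference

We first remove the sampling noise and hand the learner the low-order tensors themselves.

**Theorem 1 (Exact moments).** *Fix $J\ge3$ and suppose that $T_1,\dots,T_J$ are observed exactly. Then*

$$\begin{cases}\alpha<J/2-1&\Rightarrow\quad\text{the filters can be recovered in polynomial time,}\\ \alpha>J/2-1&\Rightarrow\quad\text{recovery is low-degree hard.}\end{cases}$$

The case $J=3$ is the demixing problem of [12] with Gaussian signals and equal weights. Its threshold is $K=\sqrt d$.

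### 3.2 Finite samples: the staircase

A learner who holds samples may use statistics of any order. Define

$$k^*=\min\{j>2+2\alpha:\ \kappa_j\neq0\},\qquad\theta^*=k^*\left(\alpha+\tfrac12\right)-1,$$

so that $d^{\theta^*}\asymp K^{k^*}d^{k^*/2-1}$. Call $\alpha$ a *jump point* if $2+2\alpha$ is an integer $j$ with $\kappa_j\ne0$.

**Theorem 2 (Finite samples).** *Under Assumption 1, suppose that $n=\lceil d^\theta\rceil$ samples of (1) are observed. Then*

$$\begin{cases}\theta>\theta^*&\Rightarrow\quad\text{the filters can be recovered in polynomial time,}\\ \theta<\theta^*\text{ and }\alpha\text{ is not a jump point}&\Rightarrow\quad\text{recovery is low-degree hard.}\end{cases}$$

**Proposition 3 (Exhaustive search).** *Under Assumption 1, for every $\varepsilon>0$, the filters can be recovered from $(K^{k^*}+d)\,d^\varepsilon$ samples with unbounded computation.*

We prove the negative results in Appendix B and the positive results in Appendix C.

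*Key elements of the proof.* Testing against $e^{\lambda\cdot x}$ tilts the law of each filter separately. The correlation of a polynomial with a filter is then encoded in the Hermite coefficients of the likelihood ratio between the tilted law and the Gaussian prior. These coefficients expand in connected diagrams. We eliminate the low-order parameters of the tilt in favour of the low-order cumulants of the tilted law, as in the higher Legendre transforms of many-body physics [17]. Each vertex of a diagram can then be paid for either by the other filters or by the noise. This yields a dual certificate in the sense of [11, 16].

For the positive results, we estimate $T_{k^*}$ with Good's formula for cumulants [18]. We then give a sum-of-squares proof that every near-maximiser of the estimate is close to a feature. This extends the Cauchy–Schwarz arguments of [9, 10, 19] to sums over translates and to all orders. The rounding step is that of [10].

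### 3.3 Heuristic derivation and discussion

The following calculation is not part of the proof, but it explains the formula. The natural estimate of $T_j$ has inner product about one with each $a_l^{\otimes j}$. Its squared norm is roughly

$$\underbrace{Kd}_{\text{interference}}+\underbrace{K^jd^{j-1}/(n\kappa_j^2)}_{\text{sampling noise}}.$$

In tensor PCA, known efficient methods find a unit spike when the squared norm of the noise is below $d^{j/2}$. Requiring this of the first term gives $j>2+2\alpha$. Requiring it of the second gives $n\gg K^jd^{j/2-1}$. The content of the lower bound is that no low-degree combination of different orders does better than the best single order.

The first steps of the staircase are as follows.

| Range of $\alpha$ | $\theta^*$, Rademacher sources | $\theta^*$, all cumulants $\kappa_j\ne0$ for $j\ge3$ |
|---|---|---|
| $(0,1/2)$ | $4\alpha+1$ | $3\alpha+1/2$ |
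| $(1/2,1)$ | $4\alpha+1$ | $4\alpha+1$ |
| $(1,3/2)$ | $6\alpha+2$ | $5\alpha+3/2$ |
| $(3/2,2)$ | $6\alpha+2$ | $6\alpha+2$ |

With Rademacher sources, the threshold rises from $d^5$ to $d^8$ samples as $\alpha$ crosses one. Beyond that point, measuring the fourth cumulant more accurately does not help a low-degree learner, who has to wait until the sixth becomes visible.

## 4 Concluding perspectives

In convolutional ICA, the number of filters selects the lowest order of statistics that is of use, and that order sets the sample complexity. Our negative results concern low-degree polynomials and are not unconditional hardness results. We have also worked at the level of exponents, which leaves the shape of the transition at a jump point open. A natural next question is how far localised or otherwise structured filters can lower the staircase.

## A Properties and definitions

### A.1 Notation

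We write $\tilde O(A)$ for a quantity bounded by $d^{o(1)}A$. The Euclidean norm of a vector or tensor is $\|\cdot\|$, and $\|\cdot\|_{\rm op}$ is the operator norm. The product $u\c…$ of two vectors, written $u\cdot w$, is bilinear also for complex vectors.

Let $\hat u$ be the unitary Fourier transform of $u$. In the Fourier basis, a shift-invariant tensor is supported on tuples of frequencies that sum to zero. On such a tuple, $O_j(u)$ has the entry $d\prod_i\hat u(\omega_i)$.

### A.2 Hermite tensors

The Hermite tensors are defined by $e^{v\cdot g-\|v\|^2/2}=\sum_j\langle\mathrm{He}_j(g),v^{\otimes j}\rangle/j!$. We use four standard facts, in which $g$ and $g'$ are independent standard Gaussian vectors.

- **(H1)** $\mathrm{He}_j(g)=\mathbb E_{g'}(g+\mathrm ig')^{\otimes j}$.
- **(H2)** $g^{\otimes j}$ is a sum over the partial pairings of its slots. A pairing with $i$ pairs contributes $I^{\otimes i}\otimes\mathrm{He}_{j-2i}(g)$, with the slots permuted accordingly.
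- **(H3)** For $j\ge1$, $\mathrm{He}_j(g)$ is centred and its covariance has operator norm $j!$.
- **(H4)** If $F$ has degree at most $D$, then $\mathbb E\|\nabla^pF(g)\|^2\le D^p\,\mathbb E\|F(g)\|^2$.

We also use the diagram formula [20]. The joint cumulant of monomials in centred Gaussian variables is the sum over those Wick pairings that connect all the monomials.

### A.3 Random matrices

All matrices below have size polynomial in $d$. For independent $Z_i$, and for independent positive semidefinite $Q_i$, the inequalities of [21] give

$$\mathbb E\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|_{\rm op}^2=\tilde O\Big(\Big\|\sum_i\mathbb EZ_iZ_i^*\Big\|_{\rm op}+\Big\|\sum_i\mathbb EZ_i^*Z_i\Big\|_{\rm op}+\mathbb E\max_i\|Z_i\|_{\rm op}^2\Big),\tag{A.1}$$

$$\mathbb E\Big\|\sum_iQ_i\Big\|_{\rm op}=\tilde O\Big(\Big\|\sum_i\mathbb EQ_i\Big\|_{\rm op}+\mathbb E\max_i\|Q_i\|_{\rm op}\Big).\tag{A.2}$$

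For fixed matrices $B_h$, put $\beta_1=\|\sum_hB_hB_h^*\|_{\rm op}$ and $\beta_2=\|\sum_hB_h^*B_h\|_{\rm op}$. The non-commutative Khintchine inequality states that, with independent random signs and fixed $p$,

$$\mathbb E\Big\|\sum_h\pm B_h\Big\|_{\rm op}^{2p}=\tilde O\big((\beta_1+\beta_2)^p\big).\tag{A.3}$$

### A.4 Sums of squares

For real polynomials in $w\in\mathbb R^d$, we write $P\preceq Q$ if $Q-P$ is a sum of squares plus a multiple of $\|w\|^2-1$. All degrees are bounded by a fixed even constant. Set $[P]=\inf\{b\ge0:P\preceq b\}$. This is a convex, subadditive function of $P$, and

$$\big[\mathrm{Re}\,(w^{\otimes p})^\top Z\,w^{\otimes p}\big]\le\|Z\|_{\rm op}.$$

We need the following special case of [10, Theorem 5.2].

**Rounding theorem.** *Fix $r$, and let $\eta$ be smaller than an absolute constant. Let $b_l=v_l^{\otimes r}$ for unit vectors $v_1,\dots,v_m$, with $\|\sum_lb_lb_l^\top\|_{\rm op}\le1+\eta$. Let $\mathcal A$ be a system of polynomial constraints that includes $\|w\|^2=1$ and is satisfied by every $v_l$. Suppose that $\sum_l\langle b_l,w^{\otimes r}\rangle^4\ge1-\eta$ has a constant-degree sum-of-squares proof from $\mathcal A$. Then a randomised polynomial-time algorithm, given $\mathcal A$, finds $\{b_l\}$ up to signs, within Hausdorff distance $O(\sqrt\eta)$.*

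## B Low-degree hardness

We first prove the negative part of Theorem 2. Let $J$ be the largest integer strictly below $2+2\alpha$, and set

$$\sigma_j=\begin{cases}d^{j/2-1}/K,&1\le j\le J,\\ n\,\kappa_j^2\,K^{-j}d^{1-j/2},&j>J.\end{cases}$$

Since $\alpha$ is not a jump point, $\kappa_j=0$ for $J<j<k^*$. For $j\ge k^*$, we have $\sigma_j\le2\kappa_j^2\,d^{\theta-\theta^*-(j-k^*)/2}$. Hence

$$\sigma_j\le(Cj)^{2j}d^{-\gamma j}\quad\text{for all }j\ge1,\qquad\gamma:=\min\Big\{\frac{\alpha+1-J/2}{J},\frac{\theta^*-\theta}{k^*},\frac12\Big\}>0.\tag{B.1}$$

**Lemma 4.** *There is $c>0$ such that, for $D=\lfloor d^c\rfloor$, every fixed $q\ge1$ and every $F$ of degree at most $D$,*

$$|\mathbb E\langle F,\mathrm{He}_q(g_1)\rangle|\le C_q\,d^{(1-\gamma)q/4}\,(\mathbb E\|F\|^2)^{1/2}.$$

The lemma implies hardness. Expand $g_1^{\otimes q}-\mathbb Eg_1^{\otimes q}$ by (H2), which leaves the terms with $q-2i\ge1$. Contracting $F$ with $I^{\otimes i}$ multiplies its norm by at most $d^{i/2}$. Each term therefore contributes $o(d^{i/2+(q-2i)/4})=o(d^{q/4})$. Dividing by $d^{q/2}$ gives $\mathrm{Corr}_D(q)=o(d^{-q/4})$.

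We prove the lemma in four steps. We take $c<\alpha$, so that $D\le K/2$ for large $d$.

### B.1 From power series to certificates

Let $x=(x^1,\dots,x^n)$ and let $\lambda=(\lambda^1,\dots,\lambda^n)$ be dual variables. All series in $\lambda$ are formal, and $\equiv$ denotes equality up to terms of order greater than $D$. By (2),

$$\mathbb E[e^{\lambda\cdot x}\mid g_1,\dots,g_K]=e^{\|\lambda\|^2/2}\prod_fe^{\Phi(g_f)},$$

where

$$\Phi(g)=\sum_{j\ge1}\frac{\langle\varphi_j,g^{\otimes j}\rangle}{j!},\qquad\varphi_j=\kappa_j(Kd)^{-j/2}\sum_\mu O_j(\lambda^\mu).$$

Define the Hermite coefficients of the tilt by

$$\psi_j=\frac{\mathbb E[\mathrm{He}_j(g)\,e^{\Phi(g)}]}{\mathbb E\,e^{\Phi(g)}}.$$

The filters are independent, so $\mathbb E[\mathrm{He}_q(g_1)e^{\lambda\cdot x}]=\psi_q\,\mathbb Ee^{\lambda\cdot x}$.

For $j_1,\dots,j_r\ge1$ and $0\le r\le D$, let $U$ be the average of $\mathrm{He}_{j_1}(g_{f_1})\otimes\cdots\otimes\mathrm{He}_{j_r}(g_{f_r})$ over all ordered tuples of distinct filters. Independence again gives, for every multi-index $\beta$,

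$$\mathbb E[U\,\partial_x^\beta e^{\lambda\cdot x}]=\lambda^\beta\,\psi_{j_1}\otimes\cdots\otimes\psi_{j_r}\;\mathbb Ee^{\lambda\cdot x}.$$

Comparing coefficients in $\lambda$ yields the following rule.

**Transfer rule.** *Suppose that an entry of $\psi_q$ is $\equiv$ to a linear combination of entries of tensors $\lambda^\beta\psi_{j_1}\otimes\cdots\otimes\psi_{j_r}$. Then, for every scalar polynomial $P$ of degree at most $D$, that entry of $\mathbb E[\mathrm{He}_q(g_1)P(x)]$ equals the same linear combination of entries of $\mathbb E[U\,\partial^\beta P(x)]$.*

The tensors $U$ are small. Two terms of the average are uncorrelated unless they use the same set of filters, and there are at least $(K/2)^r$ terms. By (H3), every deterministic complex tensor $A$ satisfies

$$\mathbb E|\langle A,U\rangle|^2\le r!\,j_1!\cdots j_r!\,(2/K)^r\,\|A\|^2.\tag{B.2}$$

### B.2 Connected diagrams

Define symmetric tensors $\chi_j$ by

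$$\sum_{j\ge1}\frac{\langle\chi_j,v^{\otimes j}\rangle}{j!}=\log\sum_{j\ge0}\frac{\langle\psi_j,v^{\otimes j}\rangle}{j!}=\log\frac{\mathbb E\,e^{\Phi(g+v)}}{\mathbb E\,e^{\Phi(g)}}.\tag{B.3}$$

The last equality is the Gaussian shift formula. Summing over set partitions $\pi$ of the slots, we have

$$\psi_j=\sum_\pi\bigotimes_{B\in\pi}\chi_{|B|},\qquad\chi_j=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{B\in\pi}\psi_{|B|}.\tag{B.4}$$

Since $\Phi(Sg)=\Phi(g)$, all of $\varphi_j$, $\psi_j$ and $\chi_j$ are shift-invariant.

A *diagram* $G$ has vertices that carry tensors. A vertex of degree $i$ carries $\varphi_i$ or $\chi_i$ and has one half-edge for each slot. Some half-edges are numbered *legs*. The others are paired into $e(G)$ edges, with loops allowed. We identify $G$ with the tensor obtained by contracting along its edges. Its *size* is its number of half-edges.

Expand $\log\mathbb Ee^{\Phi(g+v)}$ in cumulants and apply the diagram formula. The slots occupied by $v$ become legs, and we obtain

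$$\chi_j\equiv\varphi_j+\sum_{G:\ e(G)\ge1}b_G\,G.\tag{B.5}$$

The sum runs over connected diagrams with $j$ legs, size at most $D$, and only $\varphi$-vertices. A diagram of size $s$ in this sum has order $s$ in $\lambda$. It follows that $\chi_j$ has order at least $j$, and hence that every diagram has order at least its size.

With $V$ numbered vertices of degrees $j_1,\dots,j_V$, the coefficient is $b_G=1/(V!\prod_ij_i!)\le1$. At size $s=j+2e$, there are at most $2^s$ degree sequences and at most $s!$ ways to place the legs and edges. Therefore

$$\sum_{G:\ e(G)=e}|b_G|\le(2D)^{j+2e}.\tag{B.6}$$

### B.3 Eliminating the low orders

Call a diagram *reduced* if its vertices of degree at most $J$ carry $\chi$ and its other vertices carry $\varphi$. Let $\tau=\frac1{16}(2D)^{-J-2}$. The *mass* of a linear combination $\sum_Gb_GG$ is $\sum_G|b_G|\tau^{e(G)}$.

We claim that each $\varphi_j$ with $j\le J$ is $\equiv$ to a combination of connected reduced diagrams of mass at most $2$. Start from $P_j^{(0)}=\chi_j$ and set

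$$P_j^{(t+1)}=\chi_j-\sum_{G:\ e(G)\ge1}b_G\,G(P^{(t)}).$$

Here the sum is that of (B.5), and $G(P^{(t)})$ is obtained by substituting $P_i^{(t)}$ for every vertex $\varphi_i$ with $i\le J$. Substitution preserves connectedness, and the numbers of edges add up.

Each $G$ in the sum has size at least $j+2$. By induction, $\varphi_j-P_j^{(t)}$ has order at least $\min(j+2t+2,D+1)$, and so $\varphi_j\equiv P_j^{(D)}$.

A connected diagram with $e$ edges has at most $e+1$ vertices. If every $P_i^{(t)}$ has mass at most $2$, then (B.6) bounds the mass of $P_j^{(t+1)}$ by

$$1+\sum_{e\ge1}(2D)^{J+2e}\,\tau^e\,2^{e+1}\le1+\sum_{e\ge1}16^{-e}2^{e+1}\le2.$$

This proves the claim.

Now substitute the $P_i^{(D)}$ into (B.5), for any $j\le q$. The same estimate expresses $\chi_j$ through connected reduced diagrams of mass at most $3(2D)^j$. Insert these expressions into the first identity of (B.4), and discard the diagrams of size greater than $D$. We obtain

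$$\psi_q\equiv\sum_Gb'_G\,G,\qquad\sum_G|b'_G|\,\tau^{e(G)}\le C_qD^q.\tag{B.7}$$

Every $G$ here is reduced, has size between $q$ and $D$, and has a leg in each connected component.

### B.4 The cost of a diagram

Fix a diagram in (B.7). Let it have $e$ edges, size $s=q+2e$, and $V$ vertices of degrees $j_1,\dots,j_V$. Let $p$ be the total degree of its $\varphi$-vertices.

We evaluate it in the Fourier basis. Call an assignment of frequencies to the half-edges *admissible* if the two halves of every edge have opposite frequencies and the frequencies sum to zero at every vertex. By shift invariance, only admissible assignments contribute.

To count them, choose one leg and a spanning tree in each component. These account for $V$ of the $e+q$ edges and legs. The other frequencies can be chosen freely and determine these uniquely. The number of admissible assignments is therefore

$$d^{e+q-V}=d^{q/2}\prod_{i=1}^Vd^{j_i/2-1}.\tag{B.8}$$

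In the sum over admissible assignments, each $\varphi$-vertex of degree $j$ contributes

$$\kappa_j(Kd)^{-j/2}\,d\,\sum_\mu\prod_{h=1}^j\hat\lambda^\mu(\omega_h).$$

Expand each $\chi$-vertex by the second identity of (B.4). The absolute values of the resulting coefficients sum to at most $J^s$, because a $j$-set has at most $j^j$ ordered partitions. Fix one choice of partitions, with $r$ blocks in total. Then $r\le s$, and $r$ is at least the number of $\chi$-vertices.

By the transfer rule, this term contributes $\mathbb E\langle R,\nabla^pF(x)\rangle$ to $\mathbb E\langle F,\mathrm{He}_q(g_1)\rangle$, for a random tensor $R$. A non-zero entry of $R$ is indexed by the frequencies on the legs, the frequencies at the $\varphi$-vertices, and one sample index for each $\varphi$-vertex. It equals the product of the factors $\kappa_j(Kd)^{-j/2}d$, times the sum of the entries of $U$ over all admissible completions of these frequencies.

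Distinct completions give distinct entries of $U$. Also $r!\,2^r\prod_B|B|!\le(2D^2)^s$. Hence (B.2) and (B.8) give

$$\begin{aligned}\mathbb E\|R\|^2&\le(2D^2)^s\,K^{-r}\,d^{e+q-V}\prod_{i:\ j_i>J}n\,\kappa_{j_i}^2(Kd)^{-j_i}d^2\\&\le(2D^2)^s\,d^{q/2}\prod_{i=1}^V\sigma_{j_i}\;\le\;d^{q/2}\,(CD^4d^{-\gamma})^s,\end{aligned}$$

where the last step uses (B.1).

Conditionally on the filters and the sources, $F$ is a polynomial of degree at most $D$ in the Gaussian noise. By (H4), $\mathbb E\|\nabla^pF\|^2\le D^s\,\mathbb E\|F\|^2$. We apply Cauchy–Schwarz and sum over (B.7), using $\tau^{-e}\le\tau^{-s}$:

$$|\mathbb E\langle F,\mathrm{He}_q(g_1)\rangle|\le C_qD^q\,d^{q/4}\,\max_{s\ge q}\big(C'D^{J+5}d^{-\gamma/2}\big)^s\;(\mathbb E\|F\|^2)^{1/2}.$$

Choose $c$ so small that $C'D^{J+6}\le d^{\gamma/4}$ for large $d$. This proves Lemma 4 and the negative part of Theorem 2. ∎

### B.5 Exact moments

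For Theorem 1, take $J$ as in its statement and let $x$ list the entries of $T_1,\dots,T_J$. Then $\lambda\cdot x=\sum_f\Phi(g_f)$ holds exactly. For $j\le J$, the tensor $\varphi_j$ is symmetric, shift-invariant and linear in the variables dual to $T_j$. For $j>J$ it vanishes.

Give the variables dual to $T_j$ order $j$, and replace $D$ by $JD$. The argument above then applies with $\sigma_j=0$ for $j>J$ and $\gamma=(\alpha+1-J/2)/J>0$. Reduced diagrams now have only $\chi$-vertices. Hence $p=0$, and no noise is needed. ∎

## C Efficient recovery

For a symmetric tensor $X$ of order $s$, write $X(w)=\langle X,w^{\otimes s}\rangle$. Let $X\{w\}\in\mathbb C^d$ be the contraction of $X$ with $w$ in all slots but one. Put $\eta=1/\log d$.

By Gaussian tail bounds and the Hanson–Wright inequality, with probability $1-o(1)$,

$$\max_{l,l'}|a_l\cdot a_{l'}-\delta_{ll'}|=\tilde O(d^{-1/2}),\qquad\max_f\|O_2(a_f)\|_{\rm op}=\max_{f,\omega}|\hat g_f(\omega)|^2=\tilde O(1).\tag{C.1}$$

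### C.1 Sums over translates

Call a random vector $u\in\mathbb C^d$ *$s$-regular* if its law is shift-invariant and it satisfies two conditions.

- **(R1)** $\|\mathbb E\,u^{\otimes p}(u^{\otimes p})^*\|_{\rm op}=\tilde O(1)$ for $1\le p<s$.
- **(R2)** For all $B_1,\dots,B_d$, the bound (A.3) holds for $B(u):=\sum_hu_hB_h$ in place of $\sum_h\pm B_h$.

Condition (R2) holds whenever $u=\sum_i\xi_iv_i$ has polynomially many terms, the $\xi_i$ are independent, centred and uniformly sub-Gaussian, and $\|\sum_iv_iv_i^*\|_{\rm op}=\tilde O(1)$. To see this, symmetrise and apply (A.3) to the matrices $\xi_iB(v_i)$. Their parameters are at most $\max_i\xi_i^2\,\|\sum_iv_iv_i^*\|_{\rm op}$ times $\beta_1$ and $\beta_2$.

**Lemma 5.** *Fix $s\ge1$ and let $u_1,\dots,u_N$ be i.i.d. and $s$-regular, with $N$ polynomial in $d$. Put $L=Nd$, $\Lambda=L/d^{s/2}$ and $X_i=O_s(u_i)-\mathbb EO_s(u_i)$. Then:*

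1. *$\mathbb E\big[\sum_{i,t}|S^tu_i\cdot w|^{2p}\big]=\tilde O(L+d^p)$ for $1\le p<s$.*
2. *$\mathbb E\big[\sum_i\|X_i\{w\}\|^2\big]=\tilde O(Ld+d^s)$.*
3. *If $s\ge3$, then $\mathbb E\big[\sum_{i\ne i'}X_i\{w\}\cdot\overline{X_{i'}\{w\}}\big]=\tilde O\big(d^s(\Lambda+\sqrt\Lambda+d^{-1/2})\big)$.*
4. *$\mathbb E\big[\|\sum_iX_i\{w\}\|^2\big]=\tilde O(Ld^{\max(1,s/2)}+d^s)$.*

*The brackets denote the functional of Section A.4. Parts 2–4 also hold for $X_i=\sum_t\mathrm{He}_s(S^tg_i)$.*

*Proof.* Let $\rho=\max_\omega|\hat u(\omega)|^2$. Applying (R2) to $B(u)=\mathrm{diag}(\hat u)$ shows that every fixed moment of $\rho$ is $\tilde O(1)$. Inside the expectations below, we may therefore replace $\rho$ by $d^{o(1)}$, since the exceptional event has probability smaller than any power of $d$. Likewise, by high moments, a maximum over polynomially many terms costs a factor $d^{o(1)}$.

Let $A_p$ be the matrix with columns $(S^tu)^{\otimes p}$, $t\in\mathbb Z_d$. The circulant matrix $A_1^*A_1$ has norm $d\rho$, and $A_p^*A_p$ is its entrywise $p$-th power. The operator norm is submultiplicative under entrywise products. Together with (R1), this gives

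$$\|A_p\|_{\rm op}^2\le(d\rho)^p,\qquad\|\mathbb EA_pA_p^*\|_{\rm op}=\tilde O(d)\qquad(1\le p<s).\tag{C.2}$$

*Parts 1 and 2.* Part 1 is (A.2) with $Q=A_pA_p^*$. For $s\ge2$, we have $O_s(u)\{w\}=A_1A_{s-1}^\top w^{\otimes(s-1)}$. Hence $\|O_s(u)\{w\}\|^2$ is $\preceq$ the quadratic form of $Q=d\rho\,A_{s-1}A_{s-1}^*$ at $w^{\otimes(s-1)}$. This matrix satisfies $\|\mathbb EQ\|_{\rm op}=\tilde O(d^2)$ and $\|Q\|_{\rm op}\le(d\rho)^s$, so (A.2) applies. Centring costs a constant factor, because $\|\mathbb EY\|^2\preceq\mathbb E\|Y\|^2$ for any random vector $Y$ of polynomials. This proves part 2 for $s\ge2$. For $s=1$, parts 2 and 4 follow from $\|O_1(u)\|^2=d^2|\hat u(0)|^2$ and independence.

*Flattenings.* For $p+p'=s$ with $p,p'\ge1$, the $d^p\times d^{p'}$ flattening of $O_s(u)$ is $A_pA_{p'}^\top$. By (A.1) and (C.2), every index set $\mathcal I$ satisfies

$$\mathbb E\Big\|\mathrm{flat}_{p,p'}\sum_{i\in\mathcal I}X_i\Big\|_{\rm op}^2=\tilde O\big(Ld^{\max(p,p')}+d^s\big).\tag{C.3}$$

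This gives part 4 for $s=2$. For $s\ge3$, part 4 follows from parts 2 and 3.

*Part 3.* Now let $p=\lfloor(s-1)/2\rfloor\ge1$ and $p'=s-1-p\le s/2$. Write $X^{(h)}$ for the slice of $X$ with last index $h$, viewed as a $d^p\times d^{p'}$ matrix. Then $X\{w\}\cdot\overline{X'\{w\}}$ is the quadratic form at $w^{\otimes(s-1)}$ of

$$Z(X,X')=\sum_hX^{(h)}\otimes(X'^{(h)})^*.$$

For a uniformly random subset $\mathcal I$ of the indices,

$$\sum_{i\ne i'}Z(X_i,X_{i'})=4\,\mathbb E_{\mathcal I}\,Z\Big(\sum_{i\in\mathcal I}X_i,\sum_{i\notin\mathcal I}X_i\Big).$$

It suffices to bound the norm for fixed $\mathcal I$. Condition on the vectors outside $\mathcal I$ and set $B_h=\sum_{i\notin\mathcal I}(X_i^{(h)})^*$. The parameters $\beta_1,\beta_2$ of these matrices are squared norms of flattenings. By (C.3),

$$\mathbb E\beta_1=\tilde O(Ld^{p+1}+d^s),\qquad\mathbb E\beta_2=\tilde O(Ld^{p'+1}+d^s).$$

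Before centring, each index in $\mathcal I$ contributes an independent copy of

$$Y=(A_p\otimes I)\;\mathrm{diag}_t\big(B(S^tu)\big)\;(A_{p'}^\top\otimes I).$$

By (C.2) and (R2), $\mathbb E\max_i\|Y_i\|_{\rm op}^2=\tilde O(d^{s-1}(\beta_1+\beta_2))$. In the positive semidefinite order,

$$YY^*\le(d\rho)^{p'}\sum_t(S^tu)^{\otimes p}\big((S^tu)^{\otimes p}\big)^*\otimes B(S^tu)B(S^tu)^*.$$

Each summand is the image of $(S^tu)^{\otimes(p+1)}((S^tu)^{\otimes(p+1)})^*$ under a positive linear map that sends the identity to $I\otimes\sum_hB_hB_h^*$. Since $p+1<s$, condition (R1) gives $\|\mathbb EYY^*\|_{\rm op}=\tilde O(d^{p'+1}\beta_1)$. In the same way, $\|\mathbb EY^*Y\|_{\rm op}=\tilde O(d^{p+1}\beta_2)$.

We apply (A.1) and then average over the $B_h$. The expected squared norm is

$$\tilde O\Big(Ld^{p'}\mathbb E\beta_1+Ld^p\,\mathbb E\beta_2+d^{s-1}\mathbb E(\beta_1+\beta_2)\Big)=\tilde O\big(L^2d^s+Ld^{s+p'}+d^{2s-1}\big).$$

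This is $\tilde O(d^{2s}(\Lambda^2+\Lambda+1/d))$, which proves part 3.

*Hermite tensors.* The vector $u=g+\mathrm ig'$ satisfies $\mathbb Eu^{\otimes s}=0$. It is $s$-regular, because $\mathbb Eu^{\otimes p}(u^{\otimes p})^*$ is $2^p$ times a sum of $p!$ permutation matrices. By (H1), $\sum_t\mathrm{He}_s(S^tg)=\mathbb E_{g'}O_s(u)$. Take independent $g_i'$ and average over them. The polynomial in part 3 commutes with this average, and for parts 2 and 4 we use $\|\mathbb E_{g'}Y\|^2\preceq\mathbb E_{g'}\|Y\|^2$. Convexity of $[\cdot]$ completes the proof. ∎

By Markov's inequality, each bound in Lemma 5 also holds with probability $1-o(1)$.

### C.2 Controlling the interference

**Lemma 6.** *Fix an integer $s>2+2\alpha$. With probability $1-o(1)$,*

$$T_s(w)^2\preceq(1+\eta)\,T_{2s-2}(w)+\eta.$$

*Proof.* We have $s\ge3$ and $m\le d^{s/2-\delta}$ for some $\delta>0$. Define

$$V_f=O_s(a_f)\{w\},\qquad H_{p,f}=\sum_t\mathrm{He}_p(S^tg_f),\qquad W_f=d^{-s/2}H_{s,f}\{w\}.$$

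Cauchy–Schwarz gives $T_s(w)^2\preceq\|\sum_fV_f\|^2$.

By (H2), on the unit sphere $d^{s/2}(V_f-W_f)$ is a linear combination of the vectors

$$d\,w,\qquad H_{p,f}\{w\},\qquad(w\cdot H_{p,f}\{w\})\,w\qquad(1\le p\le s-2),$$

with coefficients that depend only on $s$. By parts 2 and 4 of Lemma 5, both $\sum_f\|V_f-W_f\|^2$ and $\|\sum_f(V_f-W_f)\|^2$ are

$$\preceq\tilde O\big(d^{-s}(m^2+md^{s/2}+d^{s-2})\big)=d^{-\Omega(1)}.$$

By part 3, $\|\sum_fW_f\|^2\preceq\sum_f\|W_f\|^2+d^{-\Omega(1)}$. We pass from $V$ to $W$ and back using $\|A+B\|^2\preceq(1+\eta/5)\|A\|^2+(1+5/\eta)\|B\|^2$. This yields

$$T_s(w)^2\preceq(1+\eta/2)\sum_f\|V_f\|^2+d^{-\Omega(1)}.\tag{C.4}$$

It remains to treat the translates of a single filter. With $y_t=S^ta_f\cdot w$,

$$\|V_f\|^2=\sum_{t,t'}(S^ta_f\cdot S^{t'}a_f)\,y_t^{s-1}y_{t'}^{s-1}.$$

For $t\ne t'$, use (C.1) and $\pm2y_t^{s-1}y_{t'}^{s-1}\preceq y_t^2y_{t'}^{2s-4}+y_{t'}^2y_t^{2s-4}$. Since also $\sum_ty_t^2\preceq\tilde O(1)$ by (C.1), we get

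$$\sum_f\|V_f\|^2\preceq\big(1+\tilde O(d^{-1/2})\big)T_{2s-2}(w)+\tilde O(d^{-1/2})\,T_{2s-4}(w).$$

Finally, $(g\cdot w)^{2p}\preceq|(g+\mathrm ig')\cdot w|^{2p}$. Part 1 of Lemma 5 with $p=s-2$ therefore gives

$$T_{2s-4}(w)\preceq\tilde O(1+m/d^{s-2})\le\tilde O(1+d^{1/2-\delta}).$$

Inserting the last two bounds into (C.4) proves the lemma. ∎

### C.3 Controlling the sampling noise

Let $k=k^*$ and condition on filters that satisfy (C.1). Split the samples into $N=\lfloor n/k\rfloor$ groups of size $k$. From each group, form $u=\sum_{i=1}^k\zeta^ix^i$ with $\zeta=e^{2\pi\mathrm i/k}$.

The joint cumulant of $p$ copies of $u$ and $p'$ copies of $\bar u$ is

$$\sum_{i=1}^k\zeta^{i(p-p')}\,C_{p+p'}=k\,\mathbf 1\{p=p'\bmod k\}\;C_{p+p'}.\tag{C.5}$$

In particular, $\mathbb Eu^{\otimes k}=kC_k$. Thus

$$\widehat T=\frac{K^{k/2}}{k\kappa_k\,Nd}\;\mathrm{Re}\sum_{i=1}^NO_k(u_i)$$

is an unbiased estimate of $T_k$.

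We check that $u$ is $k$-regular. Its law is shift-invariant. The Gram matrix of the features has norm $\|T_2\|_{\rm op}=\tilde O(K)$, so the criterion in Section C.1 gives (R2). The square flattening of $T_{2p}$ has the same norm as the entrywise $p$-th power of the Gram matrix, which is $\tilde O(K^p)$. By (2), the square flattening of $C_{2p}$ then has norm $\tilde O(1)$.

Expand $\mathbb Eu^{\otimes p}(u^{\otimes p})^*$ in cumulants. For $p<k$, equation (C.5) leaves only blocks with equally many copies of $u$ and $\bar u$. Each term is a tensor product of square flattenings, up to permutations of rows and columns. This proves (R1). For $p=k$, the only additional term is the product of the means. Hence the covariance of $u^{\otimes k}$ also has norm $\tilde O(1)$.

Suppose that $\theta=\theta^*+\varepsilon$ with $\varepsilon>0$. Then $L=Nd\asymp K^kd^{k/2+\varepsilon}$. By part 4 of Lemma 5, with probability $1-o(1)$,

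$$\big(\widehat T(w)-T_k(w)\big)^2\preceq\tilde O\big(K^kL^{-2}(Ld^{k/2}+d^k)\big)=\tilde O(d^{-\varepsilon}).$$

Using $\pm2\eta P\preceq\eta^2+P^2$, we conclude that

$$\pm\big(\widehat T(w)-T_k(w)\big)\preceq\eta.\tag{C.6}$$

### C.4 Proof of the positive results

For Theorem 2, take $k=k^*$ and $\widehat T$ as above. For Theorem 1, take $k=J$ and $\widehat T=T_J$. In both cases $k>2+2\alpha$ and (C.6) holds. Consider the system

$$\mathcal A=\{\|w\|^2=1,\ \widehat T(w)\ge1-2\eta\}.$$

Let $v_l=a_l/\|a_l\|$. By (C.1), $|T_k(v_l)-1|=\tilde O(d^{-1/2}+md^{-k/2})=d^{-\Omega(1)}$. So every $v_l$ satisfies $\mathcal A$.

From $\mathcal A$ and (C.6) we derive $T_k(w)\ge1-3\eta$. A bound $T_s(w)\ge b>0$ yields $T_s(w)^2\ge b^2$ through the identity $T^2-b^2=(T-b)^2+2b(T-b)$. Apply Lemma 6 successively with $s=k$, $2k-2$, $4k-6$ and $8k-14$. With $r=4(k-2)$, this gives a constant-degree proof of $T_{4r+2}(w)\ge1-O(\eta)$.

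Since $(v_l\cdot w)^2\preceq1$ and $\|a_l\|=1+o(\eta)$, the vectors $b_l=v_l^{\otimes r}$ then provably satisfy

$$\sum_l\langle b_l,w^{\otimes r}\rangle^4\ge1-O(\eta).\tag{C.7}$$

As $r\ge k$, Gershgorin's theorem for their Gram matrix gives

$$\Big\|\sum_lb_lb_l^\top\Big\|_{\rm op}\le1+\tilde O(md^{-r/2})\le1+\eta.\tag{C.8}$$

The rounding theorem now returns the $b_l$ up to signs and an error $O(\sqrt\eta)$. Reshape each output as a $d\times d^{r-1}$ matrix. Its leading left singular vector is within $O(\sqrt\eta)$ of $\pm v_l$. This completes the proofs of Theorems 1 and 2. ∎

### C.5 Proof of Proposition 3

Let $k=k^*$ and $\mathcal W=\{w:\|w\|=1,\ \|O_k(w)\|^2\le2d\}$. By (C.1), this set contains every $v_l$. For $w\in\mathcal W$, we have $O_k(u)(w)=\langle u^{\otimes k},O_k(w)\rangle$. By the covariance bound of Section C.3, a single vector $u$ gives an unbiased estimate of $T_k(w)$ with variance $\tilde O(K^k/d)$.

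Take a $d^{-C}$-net of $\mathcal W$ of size $e^{O(d\log d)}$. Choose $C$ so large that $T_k$ varies by $o(\eta)$ over distance $d^{-C}$. At each net point, compute the median of $\lceil d\log^2d\rceil$ means, each over $\lceil K^kd^{\varepsilon/2-1}\rceil$ independent vectors $u$. For large $d$ this uses at most $(K^k+d)d^\varepsilon$ samples. By the Chebyshev and Hoeffding inequalities and a union bound, all the estimates are accurate to $\eta$ with probability $1-o(1)$.

Output the net points whose estimate is at least $1-2\eta$. Every $v_l$ has such a point within distance $d^{-C}$. Conversely, every output $w$ satisfies $T_k(w)\ge1-3\eta$ and hence (C.7). Together with (C.8), this gives $\max_l(v_l\cdot w)^{2r}\ge1-O(\eta)$. So $w$ is within $o(1)$ of a feature, up to sign. ∎
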